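# Decision Margins of a Classifier in a Contractive Sampled-Data Optimization Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the perception map of a feedback optimizer is a classifier, feedback can drive the plant toward the decision boundary, where small perturbations change the label. This paper asks how likely the loop is to settle within distance $\delta$ of that boundary. We consider $N$ labels with a regular boundary, time-invariant costs, and a plant and controller that contract at rate $\lambda<1$ per sample once the labels are given. A uniformly distributed constant disturbance shifts the perceived output in every direction. Nonlinear plants must also satisfy a gain condition. Let $D=\ln N/\ln(1/\lambda)$. We show that the probability that some trajectory eventually stays within $\delta$ of the boundary is $O(\delta^\beta)$ for every $\beta<e^{-D}$, and that every larger exponent than $e^{-D}$ fails for some loop. For the probability of coming that close infinitely often, we determine the worst-case exponent up to a factor $900(1+D)$. We also obtain a power-law tail bound for the periods of the limit cycles. The exponents do not depend on the dimensions of the system.

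## 1. Introduction

Neural perception modules are often classifiers, which return one of finitely many labels. A label is reliable only when the observed state keeps some distance from the decision boundary. A randomly placed state lies within $\delta$ of a regular boundary with probability $O(\delta)$. In closed loop, however, a controller that reverses its action across the boundary pushes the state toward it. This paper studies how much margin feedback can destroy.

Feedback optimization regulates a plant by running an optimization algorithm on measurements; see Colombino et al. (2020) and, for sampled data, Belgioioso et al. (2022). Cothren et al. (2022) combine a sampled projected-gradient controller with a learned perception map, in the spirit of Dean and Recht (2021). Their analysis bounds the tracking error by a multiple of the uniform perception error, and their experiment uses a network with 135 labels. A bound of this type leaves open how close the loop comes to the decision boundary, and how long its oscillations are.

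When each label induces a contraction, the loop is a piecewise contraction. Such maps are asymptotically periodic if the attractor avoids the discontinuities (Catsigeras et al., 2016). Periodicity for almost all parameters is known for several families (Bruin and Deane, 2009; Nogueira et al., 2018; Gaivão and Pires, 2024), and for related piecewise-linear systems (Chazelle, 2015). Jain and Liverani (2024) prove topological genericity, and Gaivão (2022) shows that the exceptional parameters have Hausdorff dimension zero for interval maps with injective branches. To our knowledge, none of these works gives a tail bound on the margin that is uniform over nonlinear branches and state dimensions. A union bound over label sequences gives the exponent $1-D$, which is useless once $N\lambda\ge1$.

Under the contraction and regularity assumptions of Sections 2 and 3, we prove power laws for all $N$ and $\lambda$. The worst-case exponent is exactly

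$$e^{-D}=N^{-1/\ln(1/\lambda)}$$

for staying near the boundary. For returning near it, the exponent lies between $e^{-D}/(900(1+D))$ and $e^{-D}$. We then apply the bounds to piecewise contractions of metric spaces.

Two ideas come from video broadcasting. Our extremal loops use the harmonic schedule of Juhn and Tseng (1997), and our first entropy argument is a relative of the optimality proof for that schedule by Engebretsen and Sudan (2006). The main additional difficulty is that a trajectory may approach the boundary only occasionally. We handle this by an induction over scales.

## 2. Problem Formulation

*Notation.* Norms are Euclidean, and $\Pi_{\mathcal U}$ is the projection onto $\mathcal U$. We write $\mathcal W=[0,1]^n$, and $\mathbb P$ for Lebesgue outer measure on $\mathcal W$. The label set is $\mathcal A=\{0,\dots,N-1\}$, with $N\ge2$.

Consider the plant

$$\dot x=f(x,u,w),\tag{1}$$

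with state $x\in\mathbb R^{n_x}$, input $u$ in a compact convex set $\mathcal U\subset\mathbb R^{n_u}$, and disturbance $w\in\mathcal W$. The map $f$ is locally Lipschitz, and $L_f$-Lipschitz in each of $u$ and $w$.

**Assumption 1.** There is $a>0$ such that, for all arguments,

$$(x-x')^\top\big(f(x,u,w)-f(x',u,w)\big)\le-a\|x-x'\|^2 .$$

The equilibrium is $h(u,w)=h_u(u)+h_w(w)$, where $h_u$ is $C^1$ and both terms are $L_h$-Lipschitz. For some $M\ge0$,

$$\|f(h(u,w)+e,u,w)-f(h(u,w')+e,u,w')\|\le M\|e\|\,\|w-w'\|.\qquad\square$$

Every Hurwitz linear plant satisfies Assumption 1 with $M=0$ in suitable coordinates. Let $\mathcal X$ be a closed ball about the origin with radius $r_x\ge\max_{u,w}\|f(0,u,w)\|/a$. It is forward invariant and contains all equilibria and periodic solutions.

### 2.1 Finite-Valued Perception Maps

The controller sees an image $q(x)$ and forms the estimate $\hat p(q(x))$. We assume that this estimate takes finitely many values and depends on an output $Cx\in\mathbb R^n$, such as a position.

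**Assumption 2.** There are a matrix $C$ with $\|C\|\le1$, a map $\ell:\mathbb R^n\to\mathcal A$, and points $\hat x^{(i)}$ such that $\hat p(q(x))=\hat x^{(\ell(Cx))}$. Let $\Gamma$ be the set of discontinuities of $\ell$. There are $c_\Gamma\ge1$ and $\sigma>0$ such that:

(i) For $0<r\le r'$, the part of $\Gamma$ in any ball of radius $r'$ can be covered by at most $c_\Gamma(r'/r)^{n-1}$ balls of radius $r$.

(ii) $\|Ch_w(w)-Ch_w(w')\|\ge\sigma\|w-w'\|$ on $\mathcal W$. $\square$

Condition (i) holds if $\Gamma$ lies in finitely many hyperplanes or Lipschitz graphs. Nothing is assumed about the accuracy of the classifier.

### 2.2 Margins in Closed Loop

The controller aims to minimize $\phi(u)+\psi(h(u,w))$ over $\mathcal U$, where the costs are $C^1$ and time invariant.

**Problem 1 (Closed-loop decision margin).** For a uniformly distributed constant disturbance, find how fast the probability of settling within $\delta$ of $\Gamma$ must decay as $\delta\to0$. $\square$

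## 3. Classifier-Based System Regulation

We use the controller of Cothren et al. (2022), with gain $\eta>0$ and sampling period $\tau>0$. Set

$$\Psi_i(u)=\nabla\phi(u)+\partial h_u(u)^\top\nabla\psi(\hat x^{(i)}),\qquad T_i(u)=\Pi_{\mathcal U}\{u-\eta\Psi_i(u)\}.$$

With a sensing perturbation $v_k$, the loop consists of (1) and

$$y_k=Cx(k\tau)+v_k,\qquad i_k=\ell(y_k),\qquad u_k=T_{i_k}(u_{k-1}),\tag{2}$$

where $u(t)=u_k$ on $[k\tau,(k+1)\tau)$.

**Assumption 3.** Every $T_i$ is $\lambda$-Lipschitz, where $\rho:=e^{-a\tau}<\lambda<1$. With $\bar\Psi=\max_{i,u}\|\Psi_i(u)\|$,

$$\sigma_0:=\sigma-\frac{\eta\tau\rho ML_h\bar\Psi}{(1-\rho)^2}>0.\qquad\square$$

A suitable $\lambda$ exists, for example, if $h_u$ is affine, $\phi$ is strongly convex with Lipschitz gradient, and $\eta$ is small. The condition $\sigma_0>0$ is automatic when $M=0$. Otherwise it holds for small $\eta$ or large $\tau$.

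A *$\delta$-trajectory at $w$* is a solution of (1)–(2) that starts from $(x(0),u_{-1})\in\mathcal X\times\mathcal U$, has $\|v_k\|\le\delta$, and is driven by a measurable disturbance signal in $\mathcal W$ that stays within $\delta$ of $w$. We define:

- the *sliding set* $\mathcal S_\delta$, of those $w$ at which some $\delta$-trajectory has $\operatorname{dist}(y_k,\Gamma)\le\delta$ for all large $k$;
- the *grazing set* $\mathcal G_\delta\supseteq\mathcal S_\delta$, where this is required only for infinitely many $k$;
- $\operatorname{Per}(w)$, the supremum over $0$-trajectories at $w$ of the least eventual period of $(i_k)$, counted as $\infty$ if there is none.

**Remark 1 (Role of contraction).** Our assumptions exclude the experiment of Cothren et al., which has $\phi=0$ and time-varying costs. Without contraction of the $T_i$, Theorem 2 below fails. Take $\dot x=-x+u+w$, $\mathcal U=[-3,3]$, $\mathcal X=[-4,4]$, $\tau=3$ and $\eta=1/4$. Let the estimate be $\pm1$ according to the sign of $x$, and let $\phi=0$ and $\psi=(x-r)^2/2$, with $r\in(-1,1)$ irrational.

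Without perturbations, $|y_{k+1}-u_k|\le3/2$, so the input moves inward whenever $|u_k|>2$. The projection is therefore inactive after the first step. Since $u_k$ is bounded, the estimates average to $r$, and $\operatorname{Per}(w)=\infty$ for every $w$. This is the contrast between ideal and leaky sigma-delta modulators (Feely and Chua, 1991). $\square$

## 4. Margin and Period Analysis

Define

$$D=\frac{\ln N}{\ln(1/\lambda)},\qquad\beta_*=\frac{e^{-D}}{900(1+D)},$$

$$K=1+2r_x+2L_h\sqrt n+\frac{L_f}{a}\Big(1+\frac{\operatorname{diam}\mathcal U}{1-\rho/\lambda}\Big).$$

Below, $A$ denotes a constant that depends only on $n$, $N$, $\lambda$, $c_\Gamma$, $K/\sigma_0$ and the exponent in the statement. All three theorems are proved in the Appendix.

**Theorem 1 (Sliding bound).** Let Assumptions 1–3 hold. For every $\beta<e^{-D}$ and $\delta\in(0,1)$,

$$\mathbb P(\mathcal S_\delta)\le A\delta^\beta.\qquad\square$$

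The exponent has an informal explanation. Near $\Gamma$, the last $j$ labels reveal the first $j$ digits of one coordinate of $w$, in base $1/\lambda$. The $j$th digit must therefore be retransmitted every $j$ samples, and each label carries $D$ digits. For $\delta=\lambda^m$, the first $\beta m$ digits are right by luck with probability $\delta^\beta$. The others need the rate $\sum_{\beta m<j\le m}1/j\approx\ln(1/\beta)$, which cannot exceed $D$.

This explanation does not cover a trajectory that approaches $\Gamma$ only now and then. Our main result shows that such trajectories gain little.

**Theorem 2 (Grazing and period bounds).** Let Assumptions 1–3 hold, and let $\delta\in(0,1)$. There are a set $\mathcal E_\delta\subseteq\mathcal W$ with $\mathbb P(\mathcal E_\delta)\le A\delta^{\beta_*}$ and an integer $0\le m\le\ln(1/\delta)/\ln(1/\lambda)$ with the following property. For each $w\notin\mathcal E_\delta$ there is a map $\nu_w:\mathcal A^m\to\mathcal A$ such that every $\delta$-trajectory at $w$ satisfies

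$$\operatorname{dist}(y_k,\Gamma)>K\delta,\qquad i_k=\nu_w(i_{k-m},\dots,i_{k-1})\qquad(k\ge m).\tag{3}$$

Consequently, for $P>1$,

$$\mathbb P(\mathcal G_\delta)\le A\delta^{\beta_*},\qquad\mathbb P(\operatorname{Per}>P)\le AP^{-\beta_*/D}.\qquad\square$$

Thus, outside $\mathcal E_\delta$, perturbations of size $\delta$ stop affecting the labels after logarithmically many samples. The labels become periodic even if the disturbance keeps varying within that range.

**Theorem 3 (Extremal loops).** Let $N\ge2$, $\lambda\in(0,1)$, $0\le\alpha<D$ and $\beta>e^{\alpha-D}$. There are a loop satisfying Assumptions 1–3 with these $N$ and $\lambda$, and a sequence $\delta\to0$, with the following property. For each $\delta$ in the sequence, and all $w$ in a set of measure at least $\delta^\beta$, the unperturbed loop has a periodic solution such that:

(i) every $y_k$ lies within $\delta$ of $\Gamma$;

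(ii) the least period of the labels exceeds $\delta^{-\alpha}$.

The loop has $n=2$, $n_x=3$, quadratic costs and a nonlinear $h_u$. $\square$

Taking $\alpha=0$ shows that the threshold $e^{-D}$ in Theorem 1 is exact, and that $\beta_*$ is optimal up to the factor $900(1+D)$. When $N\lambda>1$, we may also take $\alpha=1$. The worst-case tail exponent of the period then lies between $\beta_*/D$ and $e^{1-D}$. In particular, the mean period can be infinite.

**Remark 2 (Worst case).** The loops of Theorem 3 are built for the purpose, and a particular plant may have much better margins. The theorem limits what can be certified from Assumptions 1–3 alone. $\square$

## 5. Application to Piecewise Contractions

Let $\mathcal Z$ be a bounded complete metric space. Let $T_i:\mathcal Z\to\mathcal Z$, $i\in\mathcal A$, be $\lambda$-Lipschitz with $\lambda\in(0,1)$, and let $\pi:\mathcal Z\to\mathbb R^n$ be Lipschitz. For $\ell$ satisfying Assumption 2(i), set

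$$\Phi_w(z)=T_{\ell(\pi(z)+w)}(z).$$

**Corollary 1.** For $\delta\in(0,1)$ and $w\in\mathcal W$ outside a set of measure at most $A\delta^{\beta_*}$, the map $\Phi_w$ has at most $\delta^{-D}$ periodic points, and every orbit converges to a periodic orbit. The parameters for which finitely many periodic orbits fail to attract all orbits form a set of upper box dimension at most $n-\beta_*$.

*Proof.* The proof of Theorem 2 uses the dynamics only through (A.1)–(A.2) below and the freedom to restart a trajectory. For $y_k=\pi(z_k)+w+v_k$, those estimates hold with

$$Y_b(w)=\pi(T_{b_{m-1}}\circ\dots\circ T_{b_0}(z^\circ))+w,$$

where $z^\circ$ is fixed, $\sigma_0=1$ and $K=1+\sqrt n+\operatorname{Lip}(\pi)\operatorname{diam}\mathcal Z$. Hence (3) holds outside $\mathcal E_\delta$.

The labels of an orbit are then eventually periodic, so by contraction the orbit converges to a cycle. The outputs of this cycle lie off $\Gamma$. They therefore carry the same labels, and the cycle is an orbit of $\Phi_w$. A periodic point is determined by its labels, hence by the first $m$ of them, and $N^m\le\delta^{-D}$.

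Finally, an orbit of $\Phi_w$ is a $\delta$-trajectory at every $w'$ within $\delta$ of $w$. So $\mathcal E_\delta$ contains the $\delta$-neighborhood in $\mathcal W$ of the exceptional parameters, which gives the dimension bound. ∎

The branches need not be injective or smooth, and no entropy hypothesis is used.

## 6. Conclusion

For contractive classifier-based loops under Assumptions 1–3, the decision margin obeys a power law governed by $N^{-1/\ln(1/\lambda)}$. This is the exact worst-case exponent for sliding, and it is correct up to a factor $900(1+D)$ for grazing. The exact grazing exponent remains open, as do the best exponents for linear plants.

## Appendix A. Proofs

### A.1 Intermediate bounds

(*Part 1.a: Predicting the output from the labels*) Fix $u^\circ\in\mathcal U$. Given a word $b\in\mathcal A^m$, start from $u_{-1}=u^\circ$ and $x(0)=h(u^\circ,w)$. Run the system with constant disturbance $w$ and with the labels forced to equal $b$. Set $Y_b(w)=Cx(m\tau)$. We claim that

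$$\sigma_0\|w-w'\|\le\|Y_b(w)-Y_b(w')\|\le\frac K{\sqrt n}\|w-w'\|.\tag{A.1}$$

The inputs of this run do not depend on $w$. The lag $e(t)=x(t)-h(u(t),w)$ decays at rate $a$ between samples. At each sample it jumps by a vector that is independent of $w$ and has norm at most $L_h\eta\bar\Psi$. Hence

$$\|e(k\tau+s)\|\le e^{-as}\bar e\quad(0\le s<\tau),\qquad\bar e:=\frac{L_h\eta\bar\Psi}{1-\rho}.$$

The distance $\Delta$ between the lags for $w$ and $w'$ is continuous, starts at zero, and satisfies $\dot\Delta\le-a\Delta+Me^{-as}\bar e\|w-w'\|$ almost everywhere. Integrating over each sampling interval and summing gives

$$\Delta(m\tau)\le\frac{\tau\rho M\bar e}{1-\rho}\|w-w'\|=(\sigma-\sigma_0)\|w-w'\|.$$

Now $Y_b(w)=Ch_u(u_{m-1})+Ch_w(w)+Ce(m\tau^-)$. Since $\sigma\le L_h$ and $2L_h\le K/\sqrt n$, (A.1) follows.

Let $\mathcal P_m$ be the dyadic partition of $\mathcal W$ into cubes with side in $(\lambda^m/2,\lambda^m]$. These partitions are nested. Let $[w]_m$ be the center of the cube containing $w$. For a $\delta$-trajectory at $w$, with $\delta\le\lambda^m$, $k\ge m$ and $b=(i_{k-m},\dots,i_{k-1})$, we claim that

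$$\|y_k-Y_b([w]_m)\|\le K\lambda^m.\tag{A.2}$$

Compare the trajectory, from sample $k-m$ onward, with the forced run at $w$. After $r$ updates the inputs differ by at most $\lambda^r\operatorname{diam}\mathcal U$. By Assumption 1, the final states differ by at most

$$2r_x\rho^m+\frac{L_f\operatorname{diam}\mathcal U}{a}\sum_{r=1}^m\rho^{m-r}\lambda^r+\frac{L_f\delta}a.$$

The sum is at most $\lambda^m/(1-\rho/\lambda)$. The perturbation $v_k$ adds at most $\lambda^m$, and replacing $w$ by $[w]_m$ adds at most $2L_h\sqrt n\lambda^m$. This proves (A.2).

(*Part 1.b: Far from and close to the boundary*) The map $\ell$ is constant on any ball that misses $\Gamma$. In the setting of (A.2), therefore,

$$\operatorname{dist}(y_k,\Gamma)>K\lambda^m\quad\Longrightarrow\quad i_k=\ell\big(Y_b([w]_m)\big).\tag{A.3}$$

Otherwise $\operatorname{dist}(Y_b([w]_m),\Gamma)\le2K\lambda^m$, which restricts $w$. To quantify this, fix $b$, an integer $m'\le m$ and a cube $Q\in\mathcal P_{m'}$. Among the cubes of $\mathcal P_m$ in $Q$, the fraction whose center $z$ has $\operatorname{dist}(Y_b(z),\Gamma)\le2K\lambda^m$ is at most

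$$c_1\lambda^{m-m'},\qquad c_1:=c_\Gamma4^{n-1}(16K/\sigma_0)^n\ge1.\tag{A.4}$$

Indeed, $Y_b$ maps these cubes to within $3K\lambda^m$ of the part of $\Gamma$ in one ball of radius $4K\lambda^{m'}$. Their images are thus covered by at most $c_\Gamma(4\lambda^{m'-m})^{n-1}$ balls of radius $4K\lambda^m$. By (A.1), each ball has a preimage of volume at most $(8K\lambda^m/\sigma_0)^n$. Dividing by $\operatorname{vol}Q\ge(\lambda^{m'}/2)^n$ gives (A.4).

(*Part 2.a: Information carried by the labels*) Fix positive integers $B$, $L$ and $R$, with $\delta\le\lambda^{LB}$. For $1\le t\le R$, *block $t$* consists of the samples $(t-1)B,\dots,tB-1$. For $1\le j\le L$, call a block *$j$-close* if one of its samples has $\operatorname{dist}(y_k,\Gamma)\le K\lambda^{jB}$. The *profile* of a trajectory records which blocks are $j$-close for each $j$. There are at most $(L+1)^R$ profiles.

Let $\mathcal Q$ be a nonempty union of cubes of $\mathcal P_{LB}$. Suppose that in each cube we have chosen a point $w$ and a $\delta$-trajectory at $w$, and that all these trajectories have the same profile. Pick one of the cubes uniformly at random. Let $X_t$ be the labels in block $t$, and let $V_j=[w]_{jB}$ for $0\le j\le L$. For a set $\mathcal I$ of blocks, write $X_{\mathcal I}=(X_t)_{t\in\mathcal I}$.

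Entropy $H$, mutual information $I$ and $\log$ are taken in base $\lambda^{-B}$. Thus $H(X_t)\le D$. If $t>j$ and block $t$ is not $j$-close, applying (A.3) to its samples in turn gives

$$H(X_t\mid X_{[t-j,t)},V_j)=0.\tag{A.5}$$

Let $n_j=|\mathcal P_{jB}|/|\mathcal P_{(j-1)B}|$ and

$$\epsilon_j=\min\{1,\ \log n_j-H(V_j\mid V_{j-1})+\log(c_1B)\}\in[0,1].$$

Suppose that $t>j$ and block $t$ is $j$-close. Given $X_{[t-j,t]}$, there are at most $B$ candidates for the word of length $jB$ that precedes a close sample. Given also $V_{j-1}$, (A.4) leaves at most $c_1B\lambda^Bn_j$ values for $V_j$. Therefore

$$I(X_{\mathcal I};V_j\mid V_{j-1})\ge1-\epsilon_j\qquad\text{whenever }\mathcal I\supseteq[t-j,t].\tag{A.6}$$

By the chain rule, $\sum_j(\log n_j-H(V_j\mid V_{j-1}))=\log(1/\mathbb P(\mathcal Q))$. With $E=\sum_{j=1}^L\epsilon_j$, we obtain

$$\mathbb P(\mathcal Q)\le(c_1B)^L\lambda^{BE}.\tag{A.7}$$

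Theorems 1 and 2 will follow from lower bounds on $E$.

(*Part 2.b: Window entropies*) For an integer interval $\mathcal I\subseteq[1,R]$, a block $t\in\mathcal I$ and a window length $p\ge1$, define

$$\varphi_{p,j}(t,\mathcal I)=\frac1p\sum_{r=0}^{p-1}H(X_t\mid X_{[t-r,t)\cap\mathcal I},V_j),\qquad F_{p,j}(\mathcal I)=\sum_{t\in\mathcal I}\varphi_{p,j}(t,\mathcal I).$$

Conditioning reduces entropy, so $\varphi_{p,j}(t,\mathcal I)$ does not increase when $p$, $j$ or $\mathcal I$ grows. For the same reason,

$$H(X_{\mathcal I}\mid V_j)\le F_{p,j}(\mathcal I)\le D|\mathcal I|.\tag{A.8}$$

The chain rule gives $pF_{p,j}(\mathcal I)=\sum_{t\in\mathbb Z}H(X_{(t-p,t]\cap\mathcal I}\mid V_j)$. Since $V_j$ determines $V_{j-1}$,

$$F_{p,j-1}(\mathcal I)-F_{p,j}(\mathcal I)=\frac1p\sum_{t\in\mathbb Z}I(X_{(t-p,t]\cap\mathcal I};V_j\mid V_{j-1}).\tag{A.9}$$

### A.2 Proof of Theorem 1

We may assume $\beta>0$. Choose $L$ with $e^{-D}-3/L>\beta$. Let $B$ be the largest integer with $\lambda^{LB}\ge\delta$, so that $\lambda^B<\delta^{1/L}/\lambda$. The case $B=0$ is covered by enlarging $A$.

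Let $\mathcal Q$ be the union of the cubes of $\mathcal P_{LB}$ that meet $\mathcal S_\delta$, which we may assume nonempty. In each cube choose a point of $\mathcal S_\delta$ and a corresponding trajectory. Restart that trajectory late enough that all its samples lie within $\delta$ of $\Gamma$. Every block is then $L$-close.

For $R>L$ and $\mathcal I=[1,R]$, (A.6) and (A.9) give

$$F_{j+2,j}(\mathcal I)\le F_{j+1,j}(\mathcal I)\le F_{j+1,j-1}(\mathcal I)-(1-\epsilon_j)\frac{R-j}{j+1}.$$

Sum over $j$, use (A.8), divide by $R$, and let $R\to\infty$. The $\epsilon_j$ do not depend on $R$, and the weights $1/(j+1)$ decrease, so

$$D\ge\sum_{j=1}^L\frac{1-\epsilon_j}{j+1}\ge\sum_{j=\lceil E\rceil+1}^L\frac1{j+1}\ge\ln\frac{L+2}{E+3}.$$

Thus $E\ge Le^{-D}-3$. Since $B=O(\ln(1/\delta))$, (A.7) proves the theorem. ∎

### A.3 Proof of Theorem 2

(*Part 1: Reduction*) Set

$$J=\lceil220De^D\rceil,\qquad L=4J+4,\qquad R=L+1.$$

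Then $1/L>\beta_*$. Let $B$ be the largest integer with $\lambda^{LB}\ge\delta$, and let $m=LB$. If $B=0$, take $\mathcal E_\delta=\mathcal W$ and enlarge $A$.

Otherwise, let $\mathcal E_\delta$ be the union of the cubes of $\mathcal P_m$ that contain a point at which some $\delta$-trajectory has $\operatorname{dist}(y_k,\Gamma)\le K\lambda^m$ for some $k\ge m$. Outside $\mathcal E_\delta$, (3) follows from (A.3). The recursion in (3) has $N^m\le\delta^{-D}$ states, so $\operatorname{Per}(w)\le\delta^{-D}$ there. Both stated consequences therefore follow from the bound on $\mathbb P(\mathcal E_\delta)$.

In each cube of $\mathcal E_\delta$, choose such a trajectory and restart it so that $k=m$. Block $R$ is then $L$-close. Group the cubes by profile. We show that $E>1$ for every group. Then (A.7) gives

$$\mathbb P(\mathcal E_\delta)\le R^R(c_1B)^L\lambda^B\le A\delta^{\beta_*}.$$

Suppose, for contradiction, that some group has $E\le1$.

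(*Part 2: Choice of window lengths*) For $g>0$, put

$$\gamma(g)=\frac1g+\frac2{g^2},\qquad\Theta(g)=g+\ln g-\frac2g.$$

Then $\Theta'=1+\gamma$, and $\Theta$ is a concave increasing bijection onto $\mathbb R$. Define $g_0=D$ and

$$\Theta(g_j)=\Theta(g_{j-1})-\frac{1-\epsilon_j}{j+1},\qquad z_j=\lceil(j+1)\gamma(g_{j-1})\rceil,\qquad p_j=j+z_j.$$

We need three properties. First, concavity and $p_j\le(j+1)\Theta'(g_{j-1})$ give

$$0\le g_{j-1}-g_j\le(1-\epsilon_j)/p_j.\tag{A.10}$$

Second, let $s_j=p_{j+1}-p_j$ and $g=g_{j-1}$. Since $\gamma(g_j)\ge\gamma(g)$, we have $s_j\ge\max\{1,\gamma(g)\}$. This implies $(g-1/s_j)\gamma(g)\ge1$. Indeed, $(g-1)\gamma(g)\ge1$ when $g\ge2$, and $g\gamma(g)-1=2/g\ge1$ when $g\le2$. Together with (A.10), it follows that

$$(g_j-1/s_j)z_j\ge(j+1)-z_j/p_j\ge j.\tag{A.11}$$

Third, $E\le1$ and $55>e^4$ give

$$\Theta(g_J)\le D+\ln D-\ln\frac{J+2}2+\frac12\le\frac12-\ln110<\Theta(1/2).$$

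Hence $g_J<1/2$.

(*Part 3: Induction over scales*) We claim that, for $0\le j\le J$ and every interval $\mathcal I\subseteq[1,R]$,

$$F_{p_{j+1},j}(\mathcal I)\le g_j|\mathcal I|+j.\tag{A.12}$$

For $j=0$ this is (A.8). Let $j\ge1$, assume the claim for $j-1$, and abbreviate $p=p_j$, $s=s_j$ and $z=z_j$. We use a second induction on $|\mathcal I|$, the empty interval being trivial.

Let $\mathcal I'$ be $\mathcal I$ without its first $j$ blocks. A *gap* is a maximal run of blocks in $\mathcal I'$ that are not $j$-close. A gap is *long* if it has at least $z$ blocks.

*Case 1: some long gap $\mathcal J$ has $\sum_{t\in\mathcal J}\varphi_{p+s,j}(t,\mathcal I)\le|\mathcal J|/s$.* Removing $\mathcal J$ leaves two shorter, possibly empty, intervals $\mathcal I_1$ and $\mathcal I_2$. Monotonicity in the interval, the second induction and (A.11) give

$$\begin{aligned}F_{p+s,j}(\mathcal I)&\le F_{p+s,j}(\mathcal I_1)+F_{p+s,j}(\mathcal I_2)+|\mathcal J|/s\\&\le g_j|\mathcal I|+2j-(g_j-1/s)|\mathcal J|\le g_j|\mathcal I|+j.\end{aligned}$$

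*Case 2: no long gap has this property.* Let $\omega$ be the total length of the long gaps. For $t$ in a gap, (A.5) shows that all terms with $r\ge j$ in the definition of $\varphi$ vanish. Since $p>j$,

$$\varphi_{p,j}(t,\mathcal I)-\varphi_{p+s,j}(t,\mathcal I)=\frac sp\,\varphi_{p+s,j}(t,\mathcal I).$$

Summing over the long gaps, and using monotonicity at the other blocks, gives

$$F_{p,j}(\mathcal I)-F_{p+s,j}(\mathcal I)\ge\omega/p.\tag{A.13}$$

Now take $t\in\mathcal I'$ that is neither in a long gap nor among the first $z-1$ blocks of $\mathcal I'$. There are at least $|\mathcal I|-p-\omega$ such $t$. The interval $(t-z,t]\subseteq\mathcal I'$ contains a $j$-close block $t'$, and $[t'-j,t']\subseteq(t-p,t]\cap\mathcal I$. By (A.6) and (A.9),

$$F_{p,j-1}(\mathcal I)-F_{p,j}(\mathcal I)\ge(1-\epsilon_j)\frac{|\mathcal I|-p-\omega}p.\tag{A.14}$$

Add (A.13) and (A.14), then use the claim for $j-1$ and (A.10):

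$$F_{p+s,j}(\mathcal I)\le\Big(g_{j-1}-\frac{1-\epsilon_j}p\Big)|\mathcal I|+j\le g_j|\mathcal I|+j.$$

This proves (A.12).

(*Part 4: Contradiction*) By (A.8) and (A.12),

$$H(X_{[1,R]}\mid V_J)\le R/2+J=3J+5/2.$$

On the other hand, block $R$ is $j$-close for every $j\le L$. The chain rule and (A.6) give

$$H(X_{[1,R]}\mid V_J)\ge\sum_{j=J+1}^LI(X_{[1,R]};V_j\mid V_{j-1})\ge L-J-1=3J+3.$$

Hence $E>1$, which completes the proof. ∎

### A.4 Proof of Theorem 3

We first construct label sequences that broadcast the digits of the disturbance, and then a loop that generates them.

(*Part 1: Label sequences*) Choose $\alpha'\in(\alpha,D)$ with $e^{\alpha'-D}<\beta$. Take large integers $j_1>j_0\ge2$ whose ratio is close to a number strictly between $\max\{1,1/\beta\}$ and $e^{D-\alpha'}$. Then take a large integer $z\ge2$. These choices can ensure

$$D_0:=\frac z{z-1}\Big(\alpha'+\sum_{j=j_0}^{j_1}\frac1j\Big)<D,\qquad\frac{j_0+1}{j_1+2}<\beta,\qquad\alpha'j_1>\alpha(j_1+2).$$

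Let $\kappa$ range over $\kappa_0,4\kappa_0,16\kappa_0,\dots$, where $\kappa_0$ is a large multiple of $j_1!$. Put $\delta_\kappa=N^{-\kappa(j_1+2)}$. Each multiple $d$ of $\delta_\kappa$ in $[0,N^{-\kappa(j_0+1)})$ has a unique expansion

$$d=\sum_{j=j_0}^{j_1}d_jN^{-\kappa(j+2)},\qquad d_j\in\{0,\dots,N^\kappa-1\}.$$

Write $d_j$ with $\kappa$ symbols of $\mathcal A$, and cut it into $j$ equal pieces. Also fix a de Bruijn sequence of order $j_1$ over the alphabet $\mathcal A^{\lceil\alpha'\kappa\rceil}$. This is a periodic sequence in which every word of $j_1$ letters occurs exactly once per period (de Bruijn, 1946).

The *broadcast* of type $(\kappa,d)$ is the concatenation of frames indexed by $t\in\mathbb Z$. The payload of frame $t$ consists of:

- the residue $t\bmod j_1!$, in a field of fixed length;
- letter $t$ of the de Bruijn sequence;
- piece number $t\bmod j$ of $d_j$, for each $j=j_0,\dots,j_1$.

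The frame begins with $z$ ones and a zero. The payload follows, padded with zeros and divided into groups of $z-1$ symbols, with a zero after each group. A run of $z$ ones therefore occurs only at the start of a frame.

The frame length $B_\kappa$ satisfies $B_\kappa/\kappa\to D_0<D$, and $\lambda=N^{-1/D}$. So, for large $\kappa_0$, the lengths $B_\kappa$ strictly increase, and there is $\lambda_0<\lambda$ with

$$N^{-\kappa/B_\kappa}\le\lambda_0\quad\text{for all }\kappa.$$

Any $j$ consecutive frames determine all $d_i$ with $i\le j$. Any $j_1$ consecutive frames determine all preceding and following symbols. Each broadcast is periodic, and its least period is at least $N^{\alpha'\kappa j_1}>\delta_\kappa^{-\alpha}$.

(*Part 2: Target outputs*) A *past* $\xi$ is a left-infinite sequence obtained by cutting a broadcast at some position. It determines the type $(\kappa,d)$ and the next symbol $\xi^+$. Define

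$$\upsilon(\xi)=-d+\xi^+\delta_\kappa.$$

We claim that any two pasts that share their last $m$ symbols satisfy

$$|\upsilon(\xi)-\upsilon(\xi')|\le2\lambda_0^m.\tag{A.15}$$

Suppose first that their scales are $\kappa<\kappa'$. Then $m<3B_\kappa$, because a longer common suffix would contain two frame starts at distance $B_\kappa$. Both values of $|\upsilon|$ are at most $N^{-3\kappa}\le\lambda_0^m$.

Suppose next that the pasts are distinct and have the same scale. Let $j=\lfloor m/B_\kappa\rfloor-1$. The common suffix contains at least $j$ complete frames, so $j<j_1$ and $d_i=d_i'$ for $i\le j$. Hence both $|d-d'|$ and $N\delta_\kappa$ are at most $N^{-\kappa(j+2)}$. Since $m<(j+2)B_\kappa$, this is at most $\lambda_0^m$, proving (A.15).

(*Part 3: Storing the past in the input*) Fix $\lambda_1\in(\lambda_0,\lambda)$. Consider the power series with integer coefficients of modulus less than $N$ and nonzero constant term. They form a compact family under locally uniform convergence in the unit disc. By Jensen's formula, their number of zeros of modulus at most $\lambda$ has a uniform bound.

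Choose $n_u$ larger than this bound, and a diagonal matrix $\Lambda$ with $n_u$ distinct entries in $[\lambda_1,\lambda]$. No series in the family vanishes at all these entries. By compactness, each series has modulus at least some fixed $c>0$ at one of them.

For a past $\xi=(\dots,\xi_{-1},\xi_0)$, let $U(\xi)=\sum_{r\ge0}\xi_{-r}\Lambda^r\mathbf 1$, where $\mathbf 1$ is the all-ones vector. If the longest common suffix of $\xi$ and $\xi'$ has length $m$, then

$$\|U(\xi)-U(\xi')\|\ge c\lambda_1^m.\tag{A.16}$$

Choose $\tau$ with $\rho=e^{-\tau}<\lambda$. Let $\xi^-$ be $\xi$ without its last symbol, and define

$$G(U(\xi))=\frac{\upsilon(\xi)-\rho\,\upsilon(\xi^-)}{1-\rho}.$$

By (A.15) and (A.16), $G$ is well defined and Hölder continuous with exponent $\ln\lambda_0/\ln\lambda_1>1$. It extends with the same bound to the compact closure of its domain. Whitney's extension theorem (Whitney, 1934), applied with zero derivatives, says that a function on a compact set with $|G(u)-G(u')|=o(\|u-u'\|)$ uniformly has a $C^1$ extension. We extend $G$ to $\mathbb R^{n_u}$ in this way.

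(*Part 4: The loop*) Take $\eta=1$, $\mathcal U=[0,N/(1-\lambda)]^{n_u}$, and

$$\dot x=-x+(G(u),\,0,\,\mathbf 1^\top u)+(w_1,\,w_2,\,0),\qquad Cx=(x_1,x_2),$$

$$\phi(u)=\tfrac12(\|u\|^2-u^\top\Lambda u),\qquad\psi(x)=\tfrac12x_3^2,\qquad\hat x^{(i)}=(0,0,-i).$$

Then $T_i(u)=\Lambda u+i\mathbf 1$, and the projection is inactive.

Let $\chi\ge0$ be a Lipschitz function on $\mathbb R$ that equals $\delta_\kappa$ on each interval $[1/\kappa,2/\kappa]$. Linear interpolation provides one, since $\kappa\delta_\kappa$ is bounded. Define

$$\ell(x_1,x_2)=\#\{i\in\{1,\dots,N-1\}:x_1\ge i\chi(x_2)\}.$$

The set $\Gamma$ lies in $N-1$ Lipschitz graphs. Assumptions 1–3 thus hold with $a=\sigma=1$ and $M=0$.

Fix a broadcast $(\xi_k)$ of type $(\kappa,d)$, and take

$$w_1\in(d,d+\delta_\kappa),\qquad w_2\in[1/\kappa,2/\kappa].$$

The periodic inputs $u_k=U(\xi_{\le k})$ satisfy $u_k=T_{\xi_k}(u_{k-1})$. The periodic response of the plant has $x_2\equiv w_2$ and

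$$x_1((k+1)\tau)-w_1=\rho\,(x_1(k\tau)-w_1)+(1-\rho)G(u_k).$$

By the definition of $G$, the unique periodic solution of this recursion is

$$x_1(k\tau)=w_1+\upsilon(\xi_{\le k-1})\in\big(\xi_k\delta_\kappa,\ (\xi_k+1)\delta_\kappa\big).$$

The classifier therefore returns $\xi_k$ at sample $k$, so this is a periodic solution of the unperturbed closed loop. All its samples lie within $\delta_\kappa$ of $\Gamma$, and its label period exceeds $\delta_\kappa^{-\alpha}$.

As $d$ varies, these disturbances fill a set of measure

$$\frac{N^{-\kappa(j_0+1)}}\kappa=\frac{\delta_\kappa^{(j_0+1)/(j_1+2)}}\kappa,$$

which is at least $\delta_\kappa^\beta$ for all large $\kappa$. ∎
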